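# The price of isometry in manifold representations of functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional manifold component analysis represents random curves by coordinates on an isometric manifold. If the data lie on a nonisometric manifold, additional coordinates are needed. We determine how much can then be gained over functional principal components. We consider smooth compact families of curves, and approximating manifolds with a convex coordinate domain, $k\ge2$ bounded derivatives and no near self-contact. If $p$ principal components leave the root mean squared error $\sigma_p$, then $p$ isometric coordinates can attain $\sigma_p^{k/(k-1)-o(1)}$. This exponent is optimal for every family of infinite rank that is harmonic in its parameters. For the Gaussian location–scale family and the two-peak family of Chen and Müller, linear and isometric representations both need of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ components to reach accuracy $\varepsilon$. In contrast, an analytic $d$-parameter family with linearly independent first and second derivatives can be approximated locally, to any accuracy, with $d(d+3)/2-1$ isometric coordinates. This number cannot be lowered in general.

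## 1. Introduction

Many methods of nonlinear dimension reduction, among them ISOMAP [19] and isometric autoencoders [12, 21], look for Euclidean coordinates that preserve lengths on the data manifold. Chen and Müller [5] used such coordinates to define manifold means, modes of variation and manifold components for functional data. Isometry is what makes their means and modes independent of the chosen coordinates.

Few manifolds of dimension two or more are isometric to a Euclidean domain [9, 20]. Chen and Müller address this in their Section 5.1, where they propose to use an approximating isometric manifold of higher dimension. They note that the span of the eigenfunctions is always available. They also expect that a nonlinear isometric manifold will often need far fewer dimensions than a linear representation of the same accuracy, but they give no bound.

Our aim is to find out how large this gain can be. We take curves that depend smoothly on a parameter in a compact ball. The approximating manifolds have a convex coordinate domain and obey fixed bounds on curvature and on self-contact. We show that the error of principal components can then always be squared, up to an arbitrarily small loss in the exponent. For families that are harmonic in their parameters, such as Cauchy densities and damped oscillations, no better exponent is possible. If $k$ derivatives of the coordinate map are bounded, the optimal exponent falls to $k/(k-1)$.

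The obstruction is a linear second-order differential equation in the parameters. Both two-dimensional examples of [5] satisfy such an equation. For these two families we show that isometric manifolds save at most a constant factor in the number of components. Near a point at which no such equation holds, an analytic $d$-parameter family needs only $d(d+3)/2-1$ isometric coordinates, and this number is sharp.

Theory since [5] includes minimax rates for manifolds that are exactly isometric [1] and an analysis of ISOMAP for functional data [2]. Approximation by general regular manifolds is studied in [11], and approximation through Lipschitz coordinates in [6]. Neither imposes isometry, so the errors considered there vanish on a smooth family in dimension $d$ once the regularity constants are large enough. The closest geometric work concerns extensions [14, 4] and compositions [8] of isometric immersions. There the position of the small manifold inside the larger one is prescribed, and the solution is exact. Here it is free, and we need approximate results that are uniform in the dimension. We know of no earlier bound for this problem other than the comparison with principal components.

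Section 2 introduces the two approximation errors. Section 3 contains the constructions and Section 4 the lower bounds. Examples follow in Section 5 and a discussion in Section 6. The assumptions are collected in the Appendix, and all proofs are in the Supplement.

## 2. Isometric manifolds in function space

### 2.1. Preliminaries

Let $H=L^2(\mathcal T)$ for an interval $\mathcal T$. We consider random functions $X=x(\vartheta)$, where $\vartheta$ is a random point of a closed ball $\Theta\subset\mathbb R^d$ and $x:\Theta\to H$ is an embedding; see (A1). The data manifold $x(\Theta)$ need not be isometric.

Fix an integer $k\ge2$ and a number $B\ge2$. Let $\mathcal I_p(k,B)$ be the class of manifolds $\mathcal N=\varphi(U)$, where $U\subset\mathbb R^p$ is convex and $\varphi$ satisfies (B1)–(B3). These conditions say that $\varphi$ is isometric, has $k$ bounded derivatives, and keeps distant points apart.

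The derivative bound with $k=2$ corresponds to assumption (C3) of [5]. Condition (B3) quantifies the continuity of $\varphi^{-1}$ that is required there. Some such condition is needed, because a long enough curve of bounded curvature can visit any finite set.

### 2.2. Linear and isometric approximation errors

Let $\mu=\mathrm EX$, and let $\lambda_1\ge\lambda_2\ge\cdots$ and $\phi_1,\phi_2,\dots$ be the eigenvalues and eigenfunctions of the covariance of $X$. Define
$$\sigma_p^2=\sum_{j>p}\lambda_j,\qquad w_p^2=\inf_{\mathcal N\in\mathcal I_p(k,B)}\mathrm E\operatorname{dist}^2(X,\mathcal N).\tag{2.1}$$
The first quantity is the smallest mean squared distance from $X$ to an affine subspace of dimension $p$. Such subspaces belong to $\mathcal I_p(k,B)$, so $w_p\le\sigma_p$. We say that $X$ has infinite rank if $\sigma_p>0$ for all $p$.

Any procedure that fits a member of $\mathcal I_p(k,B)$ and represents a new curve by a point on it has mean squared prediction error at least $w_p^2$. This holds for every sample size, even if the curves are observed completely and without noise.

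Throughout, $c$ and $C$ are positive constants. They may depend on $x$, the law of $\vartheta$, $k$, $B$ and the exponent $\gamma$ below, but not on $p$ or $\mathcal N$.

## 3. Constructing isometric representations

### 3.1. Improving on principal components

The residual of a truncated Karhunen–Loève expansion is a function of the first few scores. Its graph contains the data and is nearly isometric. We make it exactly isometric by adding small, rapid oscillations of the kind introduced by Nash [16].

**Proposition 1.** *Given $q\ge1$, $k\ge2$ and a period, there are $m\ge k$ and $C$ with the following property. Let $g$ be a periodic field of symmetric matrices on $\mathbb R^q$ with $\|g\|_{C^m}\le1$, and let $0<h\le1$. Then there are a constant $\kappa\in(0,C]$ and a $C^k$ map $W:\mathbb R^q\to\ell^2$ such that*
$$DW^*DW=\kappa I-g,\qquad \|D^jW\|\le Ch^{1-j},\quad 0\le j\le k.\tag{3.1}$$

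**Theorem 1.** *Under* (A1) *and* (A2)*, for all $k\ge2$, $B\ge2$ and $\gamma\in(0,1)$,*
$$w_p\le C\sigma_p^{(1-\gamma)k/(k-1)},\qquad p\ge1.\tag{3.2}$$

### 3.2. Local representations of fixed dimension

The map $x$ is called *free* at a point if the vectors $\partial_ix$ and $\partial_{ij}x$, $i\le j$, are linearly independent there. Equivalently, no nontrivial equation $\sum a_{ij}\partial_{ij}x+\sum b_i\partial_ix=0$ holds at that point. Put
$$p_d=d(d+3)/2-1 .$$

**Theorem 2.** *Assume* (A1)*, and let $x$ be real analytic near an interior point $\theta_0$ and free at $\theta_0$. For each $k\ge2$ there are a ball $\Theta'$ centered at $\theta_0$ and a number $B$ such that*
$$\inf_{\mathcal N\in\mathcal I_{p_d}(k,B)}\ \sup_{\theta\in\Theta'}\operatorname{dist}(x(\theta),\mathcal N)=0.\tag{3.3}$$
*The infimum is attained if $x(\Theta')$ lies in a closed subspace of infinite codimension.*

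Thus four isometric coordinates suffice locally for a free analytic surface, even if its rank is infinite.

## 4. Lower bounds and asymptotic properties

We first show that a regular manifold that is close to the data is also nearly tangent to the data manifold. The set $U^+$ is the neighborhood of $U$ on which $\varphi$ is defined.

**Proposition 2.** *Assume* (A1)*. Let $\mathcal N=\varphi(U)\in\mathcal I_p(k,B)$ satisfy $\mathrm E\operatorname{dist}^2(X,\mathcal N)\le\varepsilon^2$, where $0<\varepsilon\le c$. Then there is a $C^1$ map $z:\Theta\to U^+$ with $\|Dz\|\le C$ such that $r=x-\varphi\circ z$ satisfies*
$$\|Dr\|_{L^2(\Theta)}\le C\varepsilon^{1-1/k},\qquad \sup_\Theta\|Dr\|\le C\varepsilon^{1/(d+2)}.\tag{4.1}$$

For the next result, let $\Theta$ be the unit ball. Let $Y_m$ be homogeneous harmonic polynomials, of degrees $|m|$, that form an orthonormal basis for the uniform probability measure $da$ on the sphere $\partial\Theta$. For a map $g$ from $\Theta$ into a Hilbert space, put
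$$g_m=\int g(a)Y_m(a)\,da,\qquad \mathcal E(g)=\frac1{|\partial\Theta|}\int_\Theta\sum_i\|\partial_ig\|^2 .$$
Also put
$$A_L=\sum_{1\le|m|\le L}\frac d{d+2|m|},\qquad t_L^2=\sum_{|m|>L}\|x_m\|^2 .$$

**Proposition 3.** *Let $\vartheta$ be uniform on the unit ball, and let $x\in C^1(\Theta;H)$ be harmonic. Let $\varphi$ be a $C^1$ map from a convex open set $V\subset\mathbb R^p$ into $H$ with $D\varphi^*D\varphi=I$. For every $C^1$ map $z:\Theta\to V$ and every $L\ge1$,*
$$\sigma_p\le\bigl\{1+(2^{d-1}A_L)^{1/2}\bigr\}\,\mathcal E(x-\varphi\circ z)^{1/2}+t_L.\tag{4.2}$$

Passing to isometric coordinates preserves the energy $\mathcal E$ and cannot shorten a chord. By the formula of Douglas [10], the energy of a harmonic map is a positively weighted integral of squared chords. Hence no boundary chord can become longer, and the manifold cannot be unfolded. Energy comparisons of this kind are used for tensegrities [7] and in maximum variance unfolding [18].

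**Theorem 3.** *Under* (A1)–(A3)*, for all $k\ge2$, $B\ge2$ and $\gamma>0$,*
$$w_p\ge c\,\sigma_p^{(1+\gamma)k/(k-1)},\qquad p\ge1.\tag{4.3}$$
*If $d=2$, then under* (A1) *and* (A3) *alone, whenever $\sigma_p>0$,*
$$w_p\ge c\left\{\frac{\sigma_p^2}{\log(2+1/\sigma_p)}\right\}^{k/(2k-2)}.\tag{4.4}$$

Theorems 1 and 3 together determine the exponent.

**Corollary 1.** *Under* (A1)–(A3)*, if $X$ has infinite rank, then for all $k\ge2$ and $B\ge2$,*
$$\lim_{p\to\infty}\frac{\log w_p}{\log\sigma_p}=\frac k{k-1}.$$

The lower bound is not tied to special covariance functions.

**Corollary 2.** *Let a mean and a covariance be given, with eigenvalues $0<\lambda_j\le Cj^{-\alpha}$ for some $\alpha>2k+2$. Then some random function on a two-dimensional $C^k$ manifold has this mean and covariance and satisfies* (4.4)*. If the eigenvalues decay faster than every power, it also satisfies the conclusion of Corollary 1.*

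Since (4.2) does not involve $B$, it also shows that Theorem 2 is sharp.

**Corollary 3.** *For every $d\ge2$ there is a quadratic embedding $x:\mathbb R^d\to H$, free at every point, with the following property. If $\vartheta$ is uniform on any ball centered at the origin, then $w_p>0$ for all $p<p_d$, $k\ge2$ and $B\ge2$.*

## 5. Examples

### 5.1. Harmonic families

Cauchy densities and damped oscillations,
$$\frac{\alpha}{\pi\{\alpha^2+(t-\beta)^2\}}\quad(\alpha>0),\qquad e^{-\alpha t}\cos\beta t\quad(\beta>0),$$
on a bounded interval are harmonic in $(\alpha,\beta)$. In each family, distinct members are linearly independent. Corollary 1 therefore applies on every closed disc of parameters.

For an explicit comparison, take the wrapped Cauchy densities on $[0,2\pi]$,
$$x(\theta)(t)=\frac1{2\pi}+\frac1\pi\sum_{j\ge1}a^j\cos j(t-\beta),\qquad \theta=(a\cos\beta,a\sin\beta),$$
with $\vartheta$ uniform on the centered disc of radius $\rho<1$. Here $\lambda_{2j-1}=\lambda_{2j}=\rho^{2j}/\{2\pi(j+1)\}$, so
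$$\sigma_p=\rho^{p/2+o(p)},\qquad w_p=\rho^{kp/(2k-2)+o(p)}.$$
At high accuracy, the best isometric representation saves asymptotically the fraction $1/k$ of the components. Under a curvature bound alone it saves one half.

### 5.2. The Gaussian families of Chen and Müller

The two-dimensional examples of [5], on $\mathcal T=[-4,4]$, are
$$\mathcal M_2:\quad x(\alpha,\beta)(t)=(2\pi\alpha^2)^{-1/2}e^{-(t-\beta)^2/(2\alpha^2)},\qquad\alpha>0,$$
$$\mathcal M_3:\quad x(\alpha,\beta)(t)=(2\pi)^{-1/2}e^{-(t-0.8-\alpha)^2/2}+\pi^{-1/2}e^{-(t+0.8-\beta)^2}.$$
With $s=\alpha^2/2$, the first satisfies the heat equation $\partial_sx=\partial_\beta^2x$. The second satisfies the wave equation $\partial_\alpha\partial_\beta x=0$.

**Theorem 4.** *Let $x$ parametrize $\mathcal M_2$ or $\mathcal M_3$, and let $\vartheta$ have a density bounded away from zero and infinity on a closed disc of parameters. For all $k\ge2$ and $B\ge2$,*
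$$(2p)^{-Cp}\le w_p\le\sigma_p\le Cp^{-cp},\qquad p\ge1.\tag{5.1}$$

Both representations therefore need of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ components for accuracy $\varepsilon$. Since the disc and $B$ are arbitrary, no open piece of either family lies on an embedded isometric $C^2$ manifold of finite dimension. This includes $\mathcal M_2$, which serves as the approximately isometric example in [5]. The lower bound only needs the density to be bounded below on some disc, as it is for the normal laws used there.

## 6. Discussion

For the families of Section 5, two unconstrained coordinates describe the data exactly. The growth in dimension is thus entirely due to isometry. Theorem 2 supports the expectation of Chen and Müller locally for free analytic families, while Theorems 3 and 4 limit it for several standard models.

Our results concern the best possible fit at the population level, and the constants depend on $B$. They do not conflict with the gains reported in [5] for five or fewer components. Moreover, the kernel predictor used there is not constrained to take values in an isometric manifold. The lower bounds apply to the isometric model on which manifold means and modes are based.

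We have not determined the exact exponent relating $w_p$ to $\sigma_p$ for $\mathcal M_2$ and $\mathcal M_3$. We also leave open whether analyticity can be dropped from Theorem 2.

## Appendix: Assumptions

**(A1)** $\Theta\subset\mathbb R^d$, $d\ge2$, is a closed ball, and $\vartheta$ has a density on $\Theta$ that is bounded away from zero and infinity. The map $x:\Theta\to H$ is $C^k$ and injective, with injective derivative.

**(A2)** $x$ is $C^\infty$ on $\Theta$.

**(A3)** $x$ is harmonic, that is, $\sum_i\partial_{ii}x=0$.

In the following conditions, $U\subset\mathbb R^p$ is nonempty and convex, and $\varphi$ is a $C^k$ map from $U^+=\{u:\operatorname{dist}(u,U)<1/B\}$ into $H$. The choice $U=\mathbb R^p$ is allowed.

**(B1)** $D\varphi^*D\varphi=I$ on $U^+$.

**(B2)** $\|D^j\varphi\|\le B$ on $U^+$ for $2\le j\le k$, in operator norm.

**(B3)** $\|\varphi(u)-\varphi(v)\|\ge B^{-1}\min(|u-v|,1)$ for $u,v\in U^+$.

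## Supplement: Proofs

### S.1. Conventions

We use Sobolev and interpolation inequalities on bounded convex domains for Hilbert-valued maps. Their constants do not depend on the target space. This follows from the scalar case by testing against unit vectors, or by summing over coordinates and applying Hölder's inequality.

In the constructions we may let $\varphi$ take values in $H\oplus\ell^2$. Indeed, let $J_n:H\oplus\ell^2\to H$ be a linear isometry that fixes the first $n$ vectors of an orthonormal basis of $H$. Then $J_n\varphi$ inherits (B1)–(B3), and $J_nx\to x$ uniformly on $\Theta$ by compactness. If $x$ lies in a closed subspace of infinite codimension, a single isometry that fixes this subspace can be used.

Let $\mathcal V_q\subset\mathbb R^q$ consist of the vectors $\mathbf e_i$ and $\mathbf e_i\pm\mathbf e_j$, $i<j$. The matrices $\xi\xi^T$, $\xi\in\mathcal V_q$, span the symmetric matrices and sum to $(2q-1)I$.

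### S.2. Proof of Proposition 1

By rescaling, take the period to be $2\pi$. Choose linear functionals $L_\xi$ such that $g=\sum_{\xi\in\mathcal V_q}L_\xi(g)\xi\xi^T$. Put $a_\xi=\{C_1-L_\xi(g)\}^{1/2}$, with $C_1$ so large that $a_\xi\ge1$. The map
$$W_1(u)=\bigl(ha_\xi(u)\cos(\xi\cdot u/h),\ ha_\xi(u)\sin(\xi\cdot u/h)\bigr)_{\xi\in\mathcal V_q}$$
obeys the derivative bounds in (3.1), and
$$DW_1^*DW_1=C_1(2q-1)I-g+h^2f,\qquad f=\sum_\xi\nabla a_\xi\nabla a_\xi^T .$$
With $s=k+q$ and $m=2s+1$, we have $\|f\|_{C^{2s}}\le C$.

To cancel $f$, we use the familiar fact that the induced metric is linear in the Gram kernel. Let $\tau$ run through the real trigonometric orthonormal basis. Put $b_\tau=(1+|n|^2)^{-s/2}$ when $\tau$ has frequency $n$. The map $v_0=(b_\tau\tau)_\tau$ into $\ell^2$ is $C^k$, and $Dv_0^*Dv_0=\kappa_0I$ by symmetry. The kernel
$$K(u,u')=\tfrac14\sum_{i,j}\{f_{ij}(u)+f_{ij}(u')\}\sin(u_i-u_i')\sin(u_j-u_j')$$
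is symmetric and satisfies $\partial_{u_i}\partial_{u'_j}K=-f_{ij}$ on the diagonal.

Let $S$ be the matrix of Fourier coefficients of $K$, divided by $b_\tau b_{\tau'}$. By Parseval's identity, its Hilbert–Schmidt norm is at most $C\|K\|_{C^{2s}}\le C_2$. Hence $v=(C_2I+S)^{1/2}v_0$ is well defined and bounded in $C^k$. Its Gram kernel is $C_2\langle v_0(u),v_0(u')\rangle+K(u,u')$, so $Dv^*Dv=C_2\kappa_0I-f$. The map $W=(W_1,hv)$ satisfies (3.1). ∎

### S.3. Proof of Theorem 1

Since $w_p\le\sigma_p$, we may assume that $X$ has infinite rank and that $p$ is large. Let $P_p$ be the projection onto the span of $\phi_1,\dots,\phi_p$, and put $R_p=(I-P_p)(x-\mu)$.

By continuity, $x-\mu$ takes all its values in the closed span of the $\phi_j$. By compactness, $R_p\to0$ in $C^1$. We can therefore fix $q$ such that the score map $\xi=(\langle x-\mu,\phi_j\rangle)_{j\le q}$ embeds $\Theta$ in $\mathbb R^q$. Take $m$ from Proposition 1.

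We have $\|R_p\|_{L^2(\Theta)}\le C\sigma_p$, and each derivative of $R_p$ is bounded uniformly in $p$. Interpolation and Sobolev embedding give $\|R_p\|_{C^{m+1}}\le C\sigma_p^{1-\gamma}$.

Extend $R_p$ across $\partial\Theta$ by higher-order reflection, transfer it to a tubular neighborhood of the image of $\xi$, cut it off and periodize. These are fixed bounded linear operations. They give a periodic map $F:\mathbb R^q\to(P_pH)^\perp$ with $F\circ\xi=R_p$ and $\|F\|_{C^{m+1}}\le C\sigma_p^{1-\gamma}$.

Put $\delta=C_3\sigma_p^{1-\gamma}$, with $C_3$ so large that $\|F\|_{C^k}\le\delta$ and $g=\delta^{-2}DF^*DF$ has $C^m$ norm at most one. Apply Proposition 1 with $h=(C\delta)^{1/(k-1)}$, where $C$ is the constant in (3.1). For $u\in\mathbb R^p$, write $\bar u=(u_1,\dots,u_q)$ and define
$$\Psi(u)=\Bigl(\mu+\sum_{j\le p}u_j\phi_j+F(\bar u),\ \delta W(\bar u)\Bigr)\in H\oplus\ell^2 .$$
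The metric induced by $\Psi$ is $(1+\kappa\delta^2)|d\bar u|^2+\sum_{j>q}du_j^2$. Rescaling $\bar u$ therefore gives a map $\varphi$ that satisfies (B1).

For large $p$, the derivatives of $\varphi$ of orders $2,\dots,k$ are bounded by $\delta+C\delta h^{1-k}\le2$. Projecting by $P_p$ shows that $\|\varphi(u)-\varphi(u')\|\ge|u-u'|/2$. Thus (B2) and (B3) hold. At the vector of the first $p$ scores of $x(\theta)$, the first component of $\Psi$ equals $x(\theta)$. Hence $w_p\le\delta\sup\|W\|\le C\delta^{k/(k-1)}$. ∎

### S.4. Proof of Theorem 2

We use two published results.

- **Nash [17].** Every smooth Riemannian manifold has a smooth isometric embedding in some Euclidean space.
- **Cartan–Janet**, in the form given by the Cartan–Kähler proof [3, Chapter III, §3]. Let $g$ be an analytic metric near $\theta_0\in\mathbb R^d$. Let $h'_{ij}=h'_{ji}\in\mathbb R^N$ satisfy the Gauss equations of $g$ at $\theta_0$ in an orthonormal basis. Suppose that the $h'_{ij}$ with $i\le j<d$ are linearly independent. Then $g$ has a local analytic isometric embedding in $\mathbb R^{d+N}$ with second fundamental form $h'$ at $\theta_0$.

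We shrink the neighborhood of $\theta_0$ as needed. Put $N=p_d-d\ge2$. After a linear change of coordinates, the $\partial_ix(\theta_0)$ are orthonormal.

*Step 1: a less curved copy in $\mathbb R^{p_d}$.* Let $h_{ij}$ be the normal part of $\partial_{ij}x$. Since $x$ is free, $G(A)=\|\sum A_{ij}h_{ij}(\theta_0)\|^2$ is positive definite on symmetric matrices. For small $t>0$, so is
$$G_1(A)=G(A)-t\{(\operatorname{tr}A)^2+2\operatorname{tr}A^2\}.$$
Choose the largest $t'$ for which $G'(A)=G_1(A)-t'A_{dd}^2$ is nonnegative. This form is singular, and it is positive definite on $\{A_{dd}=0\}$. Thus it has rank $N$. Write $G'(A)=|\sum A_{ij}h'_{ij}|^2$ with $h'_{ij}=h'_{ji}\in\mathbb R^N$. The $h'_{ij}$ with $i\le j<d$ are then independent.

The tensor $\langle h_{ij},h_{lm}\rangle-\langle h'_{ij},h'_{lm}\rangle$ is symmetric in all four indices. Hence $h'$ satisfies the same Gauss equations as $h$. The Cartan–Janet theorem gives a local embedding $z$ in $\mathbb R^{p_d}$ with the same metric as $x$. Continue to write $h'$ for its second fundamental form. Since $G'<G$, the linear map $\Lambda:h_{ij}\mapsto h'_{ij}$ is a strict contraction near $\theta_0$.

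Choose a smooth orthonormal normal frame $n_1,\dots,n_N$ for $z$. Then $Z(\theta,y)=z(\theta)+\sum y_an_a(\theta)$ is a local coordinate system on $\mathbb R^{p_d}$. We shall construct $\Psi$ with $\Psi(\theta,0)=x(\theta)$ and with the same induced metric as $Z$. A comparison of second fundamental forms also underlies the extension theorem of Jacobowitz [14].

*Step 2: matching to first order.* We construct $c_0\in(0,1)$ and smooth fields $\nu_a(\theta)\in H\oplus\ell^2$, normal to $x$, such that
$$\langle\nu_a,\nu_b\rangle=(1-c_0)\delta_{ab},\quad\langle\nu_a,\partial_{ij}x\rangle=\langle n_a,\partial_{ij}z\rangle,\quad\langle\partial_i\nu_a,\nu_b\rangle=\langle\partial_in_a,n_b\rangle.\tag{S.1}$$

The vectors $\Lambda^*n_a$ satisfy the second condition. Their Gram matrix $M$ satisfies $M\le(1-3c_0)I$ for some $c_0>0$. Append to them, in new coordinates, the columns of $\{(1-2c_0)I-M\}^{1/2}$. The Gram matrix becomes $(1-2c_0)I$. Consequently the remaining deficit $\omega_{iab}$ in the third condition is antisymmetric in $a,b$.

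We supply it by the device of [15]. For each $i$, each pair $a<b$ and each sign, take a new copy of $\mathbb C=\mathbb R^2$. In it, append $\rho_\pm e^{\pm\mathrm iK_0\theta_i}$ to the $a$th vector and $\mathrm i$ times this number to the $b$th, where
$$\rho_\pm^2=\frac{c_0}{2d(N-1)}\pm\frac{\omega_{iab}}{2K_0}.$$
These numbers are positive for large $K_0$. The additions contribute $c_0I$ to the Gram matrix and $K_0(\rho_+^2-\rho_-^2)=\omega_{iab}$ to the third condition. This proves (S.1).

*Step 3: making the remaining defect positive.* The vectors $\partial_ix$, $\partial_{ij}x$ and $\nu_a$ are independent, since the $\nu_a$ have independent components outside $H$. Thus there is a smooth field $\zeta$, orthogonal to all $\partial_ix$ and $\nu_a$, with $\langle\zeta,\partial_{ij}x\rangle=\delta_{ij}$. For a large constant $K$, put
$$\Psi_1=\Bigl(x+(1-K^3|y|^2)\sum_ay_a\nu_a+\tfrac12K|y|^2\zeta,\ \ \{(1-c_0)K^3\}^{1/2}|y|^2\Bigr).$$
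Let $\Omega=|dZ|^2-\|d\Psi_1\|^2$. By (S.1), its entries, up to terms of order $|y|^3$, are
$$\begin{aligned}
\Omega_{ij}&=K|y|^2\delta_{ij}+\sum_{a,b}y_ay_b\{\langle\partial_in_a,\partial_jn_b\rangle-\langle\partial_i\nu_a,\partial_j\nu_b\rangle\},\\
\Omega_{ia}&=-Ky_a\sum_by_b\langle\partial_i\nu_b,\zeta\rangle-\tfrac12K|y|^2\langle\partial_i\zeta,\nu_a\rangle,\\
\Omega_{ab}&=c_0\delta_{ab}+2(1-c_0)K^3|y|^2\delta_{ab}-K^2\|\zeta\|^2y_ay_b .
\end{aligned}$$
Here $i,j$ refer to $\theta$ and $a,b$ to $y$. By Taylor's theorem,
$$\Omega=c_0|dy|^2+|y|^2g_0+\sum_{a,b}y_ay_bf^{ab},\qquad g_0=K|d\theta|^2+2(1-c_0)K^3|dy|^2,$$
with smooth quadratic forms $f^{ab}$. At $(\theta_0,0)$, their three blocks are $O(1)$, $O(K)$ and $O(K^2)$. Their norms relative to $g_0$ are therefore $O(1/K)$ at this point.

Express $|y|^2$ and the products $y_ay_b$ through the squares $(\xi\cdot y)^2$, $\xi\in\mathcal V_N$. This gives
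$$\Omega=c_0|dy|^2+\sum_{\xi\in\mathcal V_N}(\xi\cdot y)^2g_\xi,$$
where $g_\xi$ is $g_0/(2N-1)$ plus a fixed linear combination of the $f^{ab}$. For large $K$, every $g_\xi$ is a Riemannian metric near $(\theta_0,0)$.

*Step 4: removing the defect.* By Nash's theorem, $g_\xi=|dv_\xi|^2$ for a smooth Euclidean-valued map $v_\xi$. Wrap each coordinate of $v_\xi$ isometrically around a circle of suitable radius. This keeps the metric and makes $|v_\xi|^2=c_0/(2N-1)$. Then
$$\sum_\xi\bigl|d\{(\xi\cdot y)v_\xi\}\bigr|^2=\sum_\xi\{|v_\xi|^2(\xi\cdot dy)^2+(\xi\cdot y)^2g_\xi\}=\Omega.$$
Hence $\Psi=(\Psi_1,((\xi\cdot y)v_\xi)_\xi)$ has the same metric as $Z$, and $\Psi(\theta,0)=x(\theta)$.

The map $\varphi=\Psi\circ Z^{-1}$ satisfies (B1). On a small ball around $z(\theta_0)$ it has $k$ bounded derivatives and shrinks distances by a factor of at most two. Take $U$ to be the concentric ball of half the radius, $B$ large, and $\Theta'$ with $z(\Theta')\subset U$. Section S.1 completes the proof. ∎

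### S.5. Proof of Proposition 2

The function $\delta(\theta)=\operatorname{dist}(x(\theta),\mathcal N)$ is Lipschitz, with $L^2$ norm at most $C\varepsilon$. Integrating over a ball around its maximum gives $\sup\delta\le C\varepsilon^{2/(d+2)}$.

Put $\rho=1/(10B)$. Cover $\Theta$ by finitely many fixed sets $\Theta_0$, each the intersection of $\Theta$ with an open ball, on which $x$ oscillates by less than $\rho/(8B)$. For small $\varepsilon$, each $\Theta_0$ admits a point $u_0\in U$ with $\|x-\varphi(u_0)\|<\rho/(4B)$ on $\Theta_0$.

For $\theta\in\Theta_0$, consider $\frac12\|x(\theta)-\varphi(u)\|^2$ as a function of $u\in U^+$. By (B3), it exceeds its value at $u_0$ whenever $|u-u_0|\ge\rho$. For $|u-u_0|\le\rho$, its Hessian is $I-S$, where $S=\langle x-\varphi(u),D^2\varphi(u)\rangle$ has norm at most $1/5$. It thus has a unique minimizer $z(\theta)$ over $U^+$, and $\|r\|\le\delta$.

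Write $T=D\varphi(z)$. By the implicit function theorem, $z$ is $C^1$ with $Dz=(I-S)^{-1}T^*Dx$. Since $\|S\|\le B\|r\|$ at $z$,
$$Dr=(I-TT^*)Dx+O(\delta).\tag{S.2}$$

To use all $k$ derivatives, we compare $z$ with a smoother local map. Put $T_0=D\varphi(u_0)$ and $\chi(u)=T_0^*\{\varphi(u)-\varphi(u_0)\}$. For $|u-u_0|\le\rho$ we have $\|D\chi-I\|\le1/10$. Hence $\chi$ has an inverse on the ball of radius $\rho/2$ around zero. The first $k$ derivatives of this inverse are bounded in terms of $k$ and $B$.

On $\Theta_0$, define
$$\tilde z=\chi^{-1}\bigl(T_0^*\{x-\varphi(u_0)\}\bigr),\qquad\tilde r=x-\varphi\circ\tilde z.$$
Then $\|D\tilde z\|\le C$ and $\|\tilde r\|_{C^k}\le C$. From $\chi(\tilde z)-\chi(z)=T_0^*r$ we obtain $|\tilde z-z|\le2\delta$ and $\|\tilde r\|\le3\delta$. Therefore
$$Dx=D\tilde r+D\varphi(\tilde z)D\tilde z=D\tilde r+TD\tilde z+O(\delta),$$
and (S.2) gives $\|Dr\|\le\|D\tilde r\|+C\delta$. Now (4.1) follows from the interpolation inequalities on $\Theta_0$,
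$$\|D\tilde r\|_{L^2}\le C\|\tilde r\|_{L^2}^{1-1/k}\|\tilde r\|_{C^k}^{1/k},\qquad\|D\tilde r\|_\infty\le C\|\tilde r\|_\infty^{1/2}\|\tilde r\|_{C^2}^{1/2}.\qquad∎$$

### S.6. Proof of Proposition 3

Put $y=\varphi\circ z$ and $\eta^2=\mathcal E(x-y)$. For a map $g$, let $g^h$ be the harmonic extension of its boundary values. Its energy is $\mathcal D(g)=\sum_m|m|\,\|g_m\|^2$, and Dirichlet's principle gives $\mathcal E(g)=\mathcal D(g)+\mathcal E(g-g^h)$. Since $x^h=x$,
$$\eta^2=\mathcal D(y-x)+\mathcal E(y-y^h).$$
Isometry gives $\mathcal E(z)=\mathcal E(y)$. Hence
$$\mathcal D(z)\le\mathcal E(z)=\mathcal E(y)\le\mathcal D(y)+\eta^2.\tag{S.3}$$

Because $V$ is convex, $\varphi$ is 1-Lipschitz, so
$$\Gamma(a,b)=|z(a)-z(b)|^2-\|y(a)-y(b)\|^2\ge0.$$
For $0<s<1$, the Poisson kernel $P_s(a,b)=(1-s^2)/|sa-b|^d$ on the sphere has eigenvalues $s^{|m|}$. It is at least $2^{-d}(1-s^2)$. Thus
$$\sum_m(1-s^{|m|})(|z_m|^2-\|y_m\|^2)=\frac12\iint P_s\Gamma\ge\frac{1-s^2}{2^{d+1}}\iint\Gamma .$$
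Divide by $1-s$ and let $s\to1$. By (S.3), $\iint\Gamma\le2^d\eta^2$.

Let $c_m^2=\mathrm EY_m(\vartheta)^2=d/(d+2|m|)$. For indices with degrees in $[1,L]$, form the vector $v(a)=(c_mY_m(a))$ and the matrices
$$G_y=(c_mc_{m'}\langle y_m,y_{m'}\rangle),\qquad G_z=(c_mc_{m'}\langle z_m,z_{m'}\rangle).$$
The addition theorem for spherical harmonics gives $|v(a)|^2=A_L$. Since $\int v=0$,
$$G_y-G_z=\frac12\iint\Gamma(a,b)\,v(a)v(b)^T\,da\,db .$$
The matrix $G_z$ has rank at most $p$. If $\Pi$ is the projection onto its kernel, then
$$\operatorname{tr}(\Pi G_y)\le\tfrac12A_L\iint\Gamma\le2^{d-1}A_L\eta^2.$$
The left side is at least the sum of the eigenvalues of $G_y$ beyond the $p$th.

The nonzero eigenvalues of $G_y$ are those of the covariance of $y^L(\vartheta)$, where $y^L=\sum_{1\le|m|\le L}y_mY_m$. So $y^L(\vartheta)$ is within root mean squared distance $(2^{d-1}A_L)^{1/2}\eta$ of a subspace of dimension $p$. Define $x^L$ in the same way. Then
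$$\mathrm E\|x^L-y^L\|^2\le\mathcal D(x-y)\le\eta^2,\qquad\mathrm E\|x-\mu-x^L\|^2\le t_L^2.$$
The triangle inequality gives (4.2). ∎

### S.7. Proofs of Theorem 3 and the corollaries

*Theorem 3.* We may take $\vartheta$ uniform on the unit ball, since this changes $\sigma_p$ and $w_p$ only by bounded factors. We may also assume that $\sigma_p>0$. If $w_p$ is at least the threshold in Proposition 2, both claims follow from the boundedness of $\sigma_p$. Otherwise, apply Propositions 2 and 3 and let $\varepsilon\downarrow w_p$. This gives
$$\sigma_p\le CA_L^{1/2}w_p^{1-1/k}+t_L.$$

Under (A2), $\sum|m|^{2s}\|x_m\|^2<\infty$ for every $s$, so $t_L\le C_sL^{-s}$. Choose $L=\lceil(2C_s/\sigma_p)^{1/s}\rceil$ and use $A_L\le CL^{d-1}$. Then
$$\sigma_p^{1+(d-1)/(2s)}\le Cw_p^{1-1/k},$$
which gives (4.3) for large $s$. For $d=2$ we have $A_L\le C\log(1+L)$, and $s=1$ is available under (A1). This gives (4.4). ∎

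*Corollary 1.* Take logarithms in (3.2) and (4.3), let $p\to\infty$, and then let $\gamma\to0$. ∎

*Corollary 2.* Let $h_{2j-1}$ and $h_{2j}$ be the real and imaginary parts of $\{2(j+1)\}^{1/2}(\theta_1+\mathrm i\theta_2)^j$. They are centered and orthonormal for the uniform law on the unit disc, and $\|h_j\|_{C^k}\le Cj^{k+1/2}$. Since $\sum\lambda_jj^{2k+1}<\infty$, the series $x=\mu+\sum\lambda_j^{1/2}h_j\phi_j$ converges in $C^k$. It is harmonic and has the given mean and covariance. It is an embedding because $h_1$ and $h_2$ are linear coordinates. If the eigenvalues decay faster than every power, (A2) holds as well. ∎

*Corollary 3.* Exactly $p_d$ of the $Y_m$ have degree one or two. With orthonormal $f_*,f_m\in H$ and $\tau>0$, put
$$x^0=\sum_{1\le|m|\le2}Y_mf_m,\qquad x=x^0+\tau|\theta|^2f_* .$$
The coordinates of $x$ span all polynomials of degree at most two without constant term. Hence $x$ is a free embedding.

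Suppose that $w_p=0$ on the ball of radius $\rho$, for some $p<p_d$. We may assume $\rho\le1$. By Proposition 2, the energy $\mathcal E(x(\rho\,\cdot)-\varphi\circ z)$ can be made arbitrarily small. Also $\mathcal E(x(\rho\,\cdot)-x^0(\rho\,\cdot))^{1/2}\le2\tau\rho^2$.

The harmonic map $x^0(\rho\,\cdot)$ has $t_2=0$. Its covariance has $p_d$ eigenvalues, each at least $d\rho^4/(d+4)$. Proposition 3 with $L=2$ therefore gives $\rho^2\le C_d\tau\rho^2$, where $C_d$ depends only on $d$. This is false for $\tau<1/C_d$. ∎

### S.8. Proof of Theorem 4

For the upper bound, note that the curves extend to entire functions bounded by $Ce^{C|t|^2}$, uniformly in the parameter. By Cauchy's estimate on $|t|=\sqrt j$, their $j$th Taylor coefficients are at most $C(C/\sqrt j)^j$. Approximation by polynomials of degree less than $p$ gives $\sigma_p\le Cp^{-cp}$.

*Step 1: a rank estimate.* Let $g_1,g_2$ be Gaussian densities with variances $1/\kappa_1$ and $1/\kappa_2$, and put
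$$K(a,b)=\int_{-4}^4g_1(t-a)g_2(t-b)\,dt.$$
We claim that, on any fixed rectangle and for continuous $\mathbb R^p$-valued maps $v_1,v_2$,
$$\eta_0:=\sup|\partial_a\partial_bK(a,b)-\langle v_1(a),v_2(b)\rangle|\ge(2p)^{-Cp}.\tag{S.4}$$

Integrating from the lower left corner $(a_0,b_0)$ shows that $K$ is within $C\eta_0$ of a kernel of rank at most $n=p+2$. For a small fixed $\tau\le1/2$, take
$$a_i=a_0+i\tau/(\kappa_1n),\qquad b_j=b_0+j\tau/(\kappa_2n),\qquad0\le i,j\le n.$$
Up to row and column factors that are bounded above and below, $K(a_i,b_j)$ equals
$$M_{ij}=\int_{-4}^4e^{(i+j)\tau t/n}g_1(t-a_0)g_2(t-b_0)\,dt.$$
Thus $M$ is entrywise within $C\eta_0$ of a singular matrix, and $\lambda_{\min}(M)\le Cn\eta_0$.

For a unit vector $u$, put $f(s)=\sum u_is^i$ and $J=[1,e^{\tau/n}]\subset[1,2]$. A change of variables and the Legendre expansion on $J$ give
$$u^TMu\ge\frac c{|J|}\int_Jf^2\ge\frac c{(n+1)^2}\sup_Jf^2 .$$
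Lagrange interpolation at $n+1$ equally spaced points of $J$ gives $1\le(n+1)(3n^2/\tau)^n\sup_J|f|$. Hence $\lambda_{\min}(M)\ge n^{-Cn}$, which proves (S.4).

*Step 2: the coordinates inherit the equation.* Take $\mathcal N$, $\varepsilon$, $z$ and $r$ as in Proposition 2, and put $\eta=\varepsilon^{1/4}$. Then $\|Dr\|\le C\eta$. It suffices to show that $\eta\ge(2p)^{-Cp}$.

By (B1), the form $\langle D^2\varphi(u,v),D\varphi\,w\rangle$ is antisymmetric in $v,w$. It is also symmetric in $u,v$, so it vanishes. With $T=D\varphi(z)$, this gives $(\partial_jT)^*T=0$. Define the $C^1$ maps $\omega_i=T^*\partial_ix$ into $\mathbb R^p$. From $\partial_ix=T\partial_iz+\partial_ir$ and $\|\partial_jT\|\le C$, we obtain
$$\partial_j\omega_i=T^*\partial_{ij}x+O(\eta),\qquad\langle\omega_i,\omega_j\rangle=\langle\partial_ix,\partial_jx\rangle+O(\eta^2).\tag{S.5}$$
This holds in any fixed smooth coordinates on the parameter disc.

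*Step 3: the family $\mathcal M_3$.* By (S.5), $\partial_\beta\omega_\alpha$ and $\partial_\alpha\omega_\beta$ are $O(\eta)$. On a rectangle with corner $(\alpha_0,\beta_0)$, therefore,
$$\langle\partial_\alpha x,\partial_\beta x\rangle=\langle\omega_\alpha(\alpha,\beta_0),\omega_\beta(\alpha_0,\beta)\rangle+O(\eta).$$
The left side has the form $\partial_\alpha\partial_\beta K$, so (S.4) gives the claim.

*Step 4: the family $\mathcal M_2$.* Work on a fixed rectangle in the coordinates $(s,\beta)$. By (S.5) and the heat equation,
$$f_1=\partial_s\omega_\beta-\partial_\beta\omega_s=O(\eta),\qquad f_2=\omega_s-\partial_\beta\omega_\beta=O(\eta).$$
In the sense of distributions, $(\partial_s-\partial_\beta^2)\omega_\beta=f_1+\partial_\beta f_2$.

Extend $f_1$ and $f_2$ by zero, and let $\mathsf G$ be the heat kernel. Both $\mathsf G$ and $\partial_\beta\mathsf G$ are integrable over strips of bounded duration. Hence
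$$v=\omega_\beta-\mathsf G*f_1-(\partial_\beta\mathsf G)*f_2$$
solves the heat equation inside the rectangle, and $|v-\omega_\beta|\le C\eta$.

Put $a=m+n$ and $b=m-n$, and define
$$Q(s,m,n)=\langle v(s,a),v(s,b)\rangle-\langle\partial_\beta x(s,a),\partial_\beta x(s,b)\rangle .$$
This scalar function is bounded by $C$ and even in $n$. It satisfies $\partial_n^2Q=PQ$, where $P=2\partial_s-\partial_m^2$. By (S.5), its trace $Q_0=Q(\cdot,\cdot,0)$ is $O(\eta)$. We propagate this bound away from $n=0$.

Iterating the interior gradient estimate for the heat equation bounds the derivatives of $Q$ of order $j\ge1$ by $(Cj)^j$ on a fixed smaller box. Here $\partial_s$ counts as order two. Thus, for $|n|\le c$,
$$Q(s,m,n)=\sum_{j\ge0}\frac{n^{2j}}{(2j)!}P^jQ_0(s,m).\tag{S.6}$$

Choose smooth cutoffs $\chi_j(s,m)$, supported in the cross-section of this box and equal to one on a fixed rectangle $R$. They can be chosen with $|D^i\chi_j|\le(Cj)^i$ for $i\le4j$ [13, Theorem 1.4.2]. Integration by parts and Leibniz's rule give, for $j\ge1$,
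$$\|P^jQ_0\|_{L^2(R)}^2\le\int\chi_jQ_0\cdot(P^*)^jP^j(\chi_jQ_0)\le C\eta\,(Cj)^{4j}.$$

Since $(2j)!\ge(2j/e)^{2j}$, the series (S.6) yields $\|Q(\cdot,\cdot,n)\|_{L^2(R)}\le C\eta^{1/2}$ for $|n|\le c'$. As $Q$ is Lipschitz, it follows that $|Q|\le C\eta^{1/4}$ on $R\times[-c',c']$.

Fix $s$. On a fixed square of values $(a,b)$, the kernel $\partial_a\partial_b\langle x(s,a),x(s,b)\rangle$ is now within $C\eta^{1/4}$ of $\langle v(s,a),v(s,b)\rangle$. By (S.4), $\eta\ge(2p)^{-Cp}$. ∎
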